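# Compositional Finite Abstractions of Densely Connected Networks: Small Gain and a Sharp Threshold for Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of finite abstractions (symbolic models) of networks of discrete-time control systems. The subsystems are deterministic, incrementally input-to-state stable on compact sets, and satisfy the cyclic small-gain condition. For such networks, Swikir and Zamani obtained complete abstractions whose error need not grow with the network, but whose local models are exponentially large in the number $\Delta$ of neighbors. We keep their small-gain condition and their error bound, and replace $\Delta$ in the exponent by $\min\{\Delta,d\}$. The number $d$ depends only on the grid widths and on a log-convex sequence $M_k$ that bounds, in a weighted sense, the joint influence of $k$ neighbors.

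If $\sum_k M_{k-1}/M_k=\infty$, then $d$ is finite. For fixed grids, the local models then have bounded size, and the abstraction takes a bounded number of bits per edge. For a class of scalar contracting networks, we prove that this Denjoy–Carleman condition is also necessary. When it fails, every sufficiently precise abstraction method, compositional or not, needs exponentially many bits in the worst case. We illustrate the results on fully connected networks.

---

Finite abstractions turn the design of controllers for logical specifications into a problem on a finite graph. Complete abstractions are especially useful, because controllers can be transferred both to and from them, up to a known output error [Tab09]. For a large network, one constructs an abstraction of each subsystem and then interconnects these local models.

Swikir and Zamani [SZ19, Theorems 2.4 and 3.3] showed that this procedure succeeds under a nonlinear cyclic small-gain condition. Their error is a maximum of scaled local errors, so it can be independent of the number $N$ of subsystems, even on a complete graph. The size of the local models behaves differently. Each model has one internal input symbol for every joint configuration of its neighbors. With $\Delta$ scalar neighbors and precision $\varepsilon$, this gives $\varepsilon^{-\Theta(\Delta)}$ symbols. On a complete graph, a single local model is therefore exponentially large in $N$.

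In this work, we strengthen their theorem by reducing this cost. The relevant quantity is an *interaction profile* $M=(M_k)$, a log-convex sequence bounding the weighted mixed differences of the dynamics with respect to $k$ distinct neighbors. We assume no differentiability, symmetry or sparsity, and no formula for the coupling.

Our main result, Theorem 3.5, retains the stability assumptions, the small-gain condition and the error bound of [SZ19]. On grids of size $q$, it describes each local model with
$$(\Delta+1)\,q^{O(1+\min\{\Delta,d\})}$$
bits, where $d$ depends only on $M$ and the grid widths. If
$$\sum_{k\ge1}M_{k-1}/M_k=\infty, \tag{DC}$$
then $d<\infty$. Each local model then receives only a bounded number of rounded, weighted counts of its neighbors' symbols. For fixed $q$ and $d$, and given the weights, a randomized algorithm constructs the abstraction with a number of operations and evaluations of the dynamics that is nearly linear in the number of edges.

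Theorem 4.1 gives a lower bound of the same form for scalar contracting networks, provided that $M_k/M_{k-1}\ge k$ for large $k$. It applies to all finite abstractions and all ways of encoding them. On complete graphs, the two bounds give a dichotomy for every profile (Corollary 4.2). Either (DC) holds and $O(N^2)$ bits suffice at each fixed precision, or $2^{\Omega(N)}$ bits are necessary at every small precision.

The constants in our upper bounds are large, so the improvement is asymptotic in $\Delta$. The state set of the composed abstraction is still the product of the local state sets.

**Related Work.** Small-gain constructions of complete abstractions preceding [SZ19] include [TI08, PPD16]. Later work treats infinite networks [LNZ21], unknown dynamics [SNL24] and stochastic subsystems [SBS+26]. As in [SZ19], the local models in [LNZ21, SNL24] discretize the whole internal input set. This cost can be avoided when the dependencies are sparse [GKA17], or when a decomposition through a few linear combinations or intermediate variables is supplied [SGZ18, KAZ18]. Here we prove that suitable intermediate variables exist, compute them, and identify the profiles for which this is possible. We know of no earlier result of this kind. The lower bounds in [DG25] concern the number of abstract states, whereas ours concern the length of a description.

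Several of our tools come from other fields. Lemma 3.2 is a linear form of Bang's argument [Ban53], and $d$ is a variant of the Bang degree of [NSV04]. Definition 1.4 resembles the product and order dependent weights of [KSS12]. We use the greedy decomposition of Frieze and Kannan [FK99], exhaustive sampling as in [AKK99], and Maurey's sampling argument [Pis81]. The closest analytic results we know concern the integration of smooth functions [HNUW14]. There, factorial derivative bounds give tractability, and iterated convolutions give hard instances for bounds of order $(k!)^{1+\theta}$, under different scalings in the dimension.

## 1. Notation and Preliminaries

### 1.1. Notation

We write $[a;b]$ for an interval of integers, $\|\cdot\|$ for the infinity norm, and $\mathrm{id}$ for the identity. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. Strict inequalities between such functions are understood on $\mathbb R_{>0}$. An $\eta$-net of a set is a finite subset that comes within distance $\eta$ of each of its points. The letter $C$ denotes absolute constants.

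Let $F$ be a real function on a product $\prod_j W_j$, and let $w,w'$ be two points of the product. Let $w^T$ equal $w'$ on the index set $T$ and $w$ elsewhere. The mixed difference of $F$ over an index set $S$ is
$$\partial_SF(w,w')=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(w^T).$$

A *profile* is a positive sequence $M=(M_k)_{k\ge0}$ for which $a_k:=M_{k-1}/M_k$ is nonincreasing. For an integer $m\ge1$ and a real $\ell>0$, put
$$D(m,\ell)=\min\Big\{d>m:\ \sum_{k=m+1}^d a_k\ge\ell\Big\},\qquad \min\emptyset=\infty .$$
Condition (DC) says that all these numbers are finite.

### 1.2. Discrete-Time Control Systems

**Definition 1.1.** A system $\Sigma=(X,U,W,f,h)$ has a state set $X$, an external input set $U$, an internal input set $W$, and dynamics
$$x^+\in f(x,u,w),\qquad y=h(x).$$
The values of $f$ are nonempty subsets of $X$, and $h$ takes values in a Euclidean space. The system is *deterministic* if $f$ is single-valued, and *finite* if $X,U,W$ are finite. We omit $W$ when there is no internal input.

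The next two definitions, following [SZ19] and [Tab09], concern systems without internal inputs.

**Definition 1.2.** A function $V:X\times\hat X\to\mathbb R_{\ge0}$ is an *alternating simulation function* from $\hat\Sigma$ to $\Sigma$ if $\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x)$ and
$$\forall x,\hat x,\hat u\ \ \exists u\ \ \forall x^+\in f(x,u)\ \ \exists\hat x^+\in\hat f(\hat x,\hat u):\quad V(x^+,\hat x^+)\le\max\{\sigma(V(x,\hat x)),\rho_{\rm ext}(\|\hat u\|),\tilde\varepsilon\}.$$
Here $\alpha,\sigma\in\mathcal K_\infty$, $\sigma<\mathrm{id}$, $\rho_{\rm ext}\in\mathcal K_\infty\cup\{0\}$ and $\tilde\varepsilon\ge0$.

**Definition 1.3.** We write $\Sigma_a\preceq_\varepsilon\Sigma_b$ if there is a relation between $X_a$ and $X_b$ with three properties:

- every $x_a$ is related to some $x_b$;
- related states have outputs at distance at most $\varepsilon$;
- for related $x_a,x_b$ and any $u_a$, there is $u_b$ such that every point of $f_b(x_b,u_b)$ is related to a point of $f_a(x_a,u_a)$.

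A finite system $\hat\Sigma$ is a *complete $\varepsilon$-abstraction* of $\Sigma$ if $\hat\Sigma\preceq_\varepsilon\Sigma$ and $\Sigma\preceq_\varepsilon\hat\Sigma$.

We now quantify the joint influence of several neighbors.

**Definition 1.4.** A function $F:\prod_jW_j\to\mathbb R$ *has profile $M$* if there are weights $p_j\ge0$ with $\sum_jp_j\le1$ such that
$$|\partial_SF(w,w')|\le M_{|S|}\prod_{j\in S}p_j\qquad\text{for all }w,w'\text{ and all }S\ne\emptyset. \tag{1.1}$$
A deterministic system with $W=\prod_jW_j$ has *interaction profile $M$* if every coordinate of every map $f(x,u,\cdot)$ has profile $M$. The weights may depend on $x$, $u$ and the coordinate.

Every system with a bounded state set and at most $\Delta$ internal input components has such a profile, where $\Delta\ge1$. One can take uniform weights and $M_k=(1+\sup_X\|x\|)(2\Delta)^k$. Thus the definition excludes no individual network. The saving arises when one profile serves a family of growing degree.

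## 2. Compositionality Result

### 2.1. Interconnected Control Systems

Fix a directed graph on $[1;N]$. Vertex $i$ has a set $\mathcal N_i\not\ni i$ of in-neighbors. Put $\Delta_i=|\mathcal N_i|$ and $E=\sum_i\Delta_i$. The output $h_i$ of subsystem $i$ consists of an external block $h_{ii}$ and a block $h_{ij}$ for each $j$ that it influences. Put $Y_{ji}=h_{ji}(X_j)$.

**Definition 2.1.** An *encoder* for $\Sigma_i$ is a map $Q_i:\prod_{j\in\mathcal N_i}Y_{ji}\to W_i$. The interconnection of the pairs $(\Sigma_i,Q_i)$ has state set $\prod_iX_i$, input set $\prod_iU_i$, output $(h_{ii}(x_i))_i$ and dynamics
$$x_i^+\in f_i\big(x_i,u_i,Q_i((h_{ji}(x_j))_{j\in\mathcal N_i})\big).$$

In a concrete network, $W_i=\prod_jY_{ji}$ and $Q_i=\mathrm{id}$. In the abstract networks of [SZ19], the encoder rounds each component separately. We use the following encoders instead.

**Definition 2.2.** Take integer multiplicities $n_j\ge0$ with $1\le\nu:=\sum_jn_j\le2\Delta_i$. For configurations $v,z\in\prod_jY_{ji}$, put
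$$\operatorname{agr}(v,z)=\frac1\nu\sum_jn_j\mathbf 1[v_j=z_j].$$
The *counter* with pattern $z$ and integer resolution $L\ge1$ is the map $v\mapsto\lfloor L\operatorname{agr}(v,z)\rfloor\in[0;L]$. A *counting encoder* is a tuple of counters. Its target set is the product of the corresponding intervals $[0;L]$.

### 2.2. Compositional Construction of Abstractions

Consider two families $(\Sigma_i,Q_i)$ and $(\hat\Sigma_i,\hat Q_i)$ on the same graph. Suppose that there are functions $V_i$ with $\alpha_i(\|h_i(x)-\hat h_i(\hat x)\|)\le V_i(x,\hat x)$ and
$$\begin{gathered}\forall x,\hat x,\hat u\ \ \exists u\ \ \forall w,v\ \ \forall x^+\in f_i(x,u,Q_i(w))\ \ \exists\hat x^+\in\hat f_i(\hat x,\hat u,\hat Q_i(v)):\\ V_i(x^+,\hat x^+)\le\max\{\sigma_i(V_i(x,\hat x)),\ \rho_i(\|w-v\|),\ \rho_{i,\rm ext}(\|\hat u\|),\ \varepsilon_i\}.\end{gathered}\tag{2.1}$$
Here $\alpha_i,\sigma_i,\rho_i\in\mathcal K_\infty$, $\sigma_i<\mathrm{id}$, $\rho_{i,\rm ext}\in\mathcal K_\infty\cup\{0\}$ and $\varepsilon_i\ge0$. For $j\in\mathcal N_i$, put $\gamma_{ij}=\rho_i\circ\alpha_j^{-1}$. The small-gain condition is
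$$\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ri_1}<\mathrm{id}\quad\text{along every cycle of the graph.}\tag{2.2}$$
By [DRW10, Theorem 5.2 and Section 8.4], it implies that there are $\delta_i\in\mathcal K_\infty$ with
$$\gamma_{ij}\circ\delta_j<\delta_i\qquad(j\in\mathcal N_i).\tag{2.3}$$

**Proposition 2.3.** *Under (2.1) and (2.3), the function $\tilde V(x,\hat x)=\max_i\delta_i^{-1}(V_i(x_i,\hat x_i))$ is an alternating simulation function from the interconnection $\hat\Sigma$ to the interconnection $\Sigma$. One can take $\tilde\varepsilon=\max_i\delta_i^{-1}(\varepsilon_i)$, $\rho_{\rm ext}=\max_i\delta_i^{-1}\circ\rho_{i,\rm ext}$ and $\alpha^{-1}=\max_i\alpha_i^{-1}\circ\delta_i$.*

*Proof.* For every $j$ we have $\|h_j(x_j)-\hat h_j(\hat x_j)\|\le\alpha_j^{-1}\circ\delta_j(\tilde V)$, which gives the output inequality. It also shows that the neighbor outputs $w,v$ at vertex $i$ satisfy $\rho_i(\|w-v\|)\le\max_{j\in\mathcal N_i}\gamma_{ij}\circ\delta_j(\tilde V)$.

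Choose inputs and successors componentwise by (2.1), apply $\delta_i^{-1}$, and maximize over $i$. The required inequality follows with $\sigma$ the maximum of the finitely many functions $\delta_i^{-1}\circ\sigma_i\circ\delta_i$ and $\delta_i^{-1}\circ\gamma_{ij}\circ\delta_j$. Each of them is smaller than $\mathrm{id}$. ∎

**Remark 2.4.** This is the argument of [SZ19, Theorem 2.4], with the quantization error moved into (2.1). The reformulation matters because $\hat Q_i(v)$ no longer has to approximate $v$. The next section shows how much information about $v$ can be discarded.

## 3. Construction of Symbolic Models

We use the hypotheses of [SZ19, Theorem 3.3], with any local stabilizing feedback absorbed into $f_i$.

**Assumption 3.1.** Each $\Sigma_i$ is deterministic, and $X_i,U_i$ are compact subsets of Euclidean spaces. There is a function $G_i\ge0$ with $G_i(x,x)=0$ such that, for all arguments,
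$$\alpha_i(\|h_i(x)-h_i(x')\|)\le G_i(x,x')\le G_i(x,x'')+\hat\gamma_i(\|x'-x''\|),$$
$$G_i(f_i(x,u,w),f_i(x',u',w'))\le(\mathrm{id}-\kappa_i)(G_i(x,x'))+\gamma_{i,\rm int}(\|w-w'\|)+\gamma_{i,\rm ext}(\|u-u'\|).$$
The functions $\alpha_i,\hat\gamma_i,\kappa_i,\mathrm{id}-\kappa_i,\gamma_{i,\rm int},\gamma_{i,\rm ext}$ belong to $\mathcal K_\infty$.

Choose $\psi_i,\lambda_i\in\mathcal K_\infty$ with $\psi_i<\mathrm{id}$, and grid widths $\eta_i>0$. With $\tau_i=(\psi_i\circ\kappa_i)^{-1}$, put
$$\begin{gathered}\sigma_i=\mathrm{id}-\kappa_i+\psi_i\circ\kappa_i,\qquad\rho_i=\tau_i\circ(\mathrm{id}+\lambda_i)\circ\gamma_{i,\rm int},\\ \varepsilon_i=\tau_i\circ(\mathrm{id}+\lambda_i^{-1})\big(\gamma_{i,\rm ext}(\eta_i)+\hat\gamma_i(\eta_i)\big).\end{gathered}\tag{3.1}$$
These are no larger than the gains and errors for which [SZ19, Theorem 3.3] obtains simulation in both directions. To compare them, take $\lambda_i=\chi-\mathrm{id}$ in the notation used there.

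Three lemmas prepare the construction. The first recovers a function at $1$ from finitely many derivatives at $0$, even when its Taylor series diverges.

**Lemma 3.2.** *Let $M$ be a profile, $m\ge1$ and $d=D(m,e)<\infty$. There are numbers $c_1,\dots,c_{d-1}$ with*
$$\sum_{k=1}^{d-1}|c_k|e^kM_k\le e^{d-m}M_0\tag{3.2}$$
*such that every $g\in C^d[0,1]$ with $|g^{(k)}|\le M_k$ for $k\in[1;d]$ satisfies*
$$\Big|g(1)-g(0)-\sum_{k=1}^{d-1}c_kg^{(k)}(0)\Big|\le e^{-m}M_0.\tag{3.3}$$

*Proof.* By the definition of $d$, there are points $0=t_d\le t_{d-1}\le\dots\le t_m=1$ with $t_{r-1}-t_r\le a_r/e$. Let $P_d$ be a polynomial of degree less than $d$. For $r=d,\dots,m+1$, let $P_{r-1}$ be the Taylor polynomial of $P_r$ at $t_{r-1}$ of order $r-2$. We claim that if
$$|(g-P_r)^{(k)}(t_r)|\le e^{k-r}M_k\qquad(0\le k<r)\tag{3.4}$$
holds for $r=d$, then it holds for all $r\in[m;d]$.

Assume (3.4) for some $r>m$, and put $s=t_{r-1}-t_r$. We have $(g-P_r)^{(r)}=g^{(r)}$, and $M_{k+l}\le M_ka_r^{-l}$ whenever $k+l\le r$. For $k<r$, Taylor's theorem gives
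$$|(g-P_r)^{(k)}(t_{r-1})|\le\sum_{l=0}^{r-k}e^{k+l-r}M_{k+l}\frac{s^l}{l!}\le e^{k-r}M_k\exp(es/a_r)\le e^{k-r+1}M_k.$$
The polynomials $P_r$ and $P_{r-1}$ have the same derivatives at $t_{r-1}$ up to order $r-2$. This proves the claim. In particular, $|g(1)-P_m(1)|\le e^{-m}M_0$.

The map $P_d\mapsto P_m(1)$ is linear and preserves constants. Hence $P_m(1)=P_d(0)+\sum_{k=1}^{d-1}c_kP_d^{(k)}(0)$, with $c_k$ independent of $g$. Taking for $P_d$ the Taylor polynomial of $g$ at $0$ gives (3.3). Taking $g=0$, $P_d(0)=0$ and $P_d^{(k)}(0)=\operatorname{sgn}(c_k)e^{k-d}M_k$ gives (3.2). ∎

The second lemma approximates a coupling by a polynomial in weighted counts. The number of counts does not depend on $\Delta$.

**Lemma 3.3.** *Let $F:\prod_{j=1}^\Delta A_j\to\mathbb R$ have profile $M$, where $|A_j|\le q$. Let $d=D(m,e)<\infty$ and $\beta\ge e^{-m}M_0$, and fix a configuration $o$. There are multiplicities as in Definition 2.2, an integer $K\le(8q)^d$, signs $s_r$ and patterns $z^{r,l}$ such that*
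$$\Big|F(v)-F(o)-\beta\sum_{r=1}^Ks_r\prod_{l=1}^d\operatorname{agr}(v,z^{r,l})\Big|\le5\beta\qquad\text{for every }v.\tag{3.5}$$

*Proof.* Fix $v$. Let $\Phi:[0,1]^\Delta\to\mathbb R$ be the multiaffine function whose value at the indicator of $T$ is $F(o^T)$, where $o^T$ equals $v$ on $T$ and $o$ elsewhere.

A partial derivative of $\Phi$ with a repeated index vanishes. The derivative with respect to distinct indices forming a set $S$ is a convex combination of mixed differences of $F$ over $S$. At the origin it equals $\partial_SF(o,v)$. By (1.1), the polynomial $g_v(t)=\Phi(t,\dots,t)$ therefore satisfies
$$|g_v^{(k)}|\le M_k\ \text{ on }[0,1],\qquad g_v^{(k)}(0)=k!\sum_{|S|=k}\partial_SF(o,v)\qquad(k\ge1).$$
Since $g_v(0)=F(o)$ and $g_v(1)=F(v)$, Lemma 3.2 gives
$$\Big|F(v)-F(o)-\sum_{k=1}^{d-1}c_kg_v^{(k)}(0)\Big|\le\beta.\tag{3.6}$$

We next write the sum in (3.6) as an inner product. Put $n_j=\lfloor\Delta p_j\rfloor+1$ and $\pi_j=n_j/\nu$. Then $\nu\le2\Delta$ and $p_j\le2\pi_j$. Let $\Omega=\{(j,y):y\in A_j\}$, and give the point $(j,y)$ mass $\pi_j$. The total mass is at most $q$. We work in $L^2(\Omega^d)$ with the product measure.

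For $\omega=((j_l,y_l))_{l=1}^d$ and $1\le k<d$, define
$$H_k(\omega)=\frac{\partial_{\{j_1,\dots,j_k\}}F(o,v')}{\pi_{j_1}\cdots\pi_{j_k}}$$
if $j_1,\dots,j_k$ are distinct, and $H_k(\omega)=0$ otherwise. Here $v'$ is any configuration with $v'_{j_l}=y_l$ for $l\le k$; its other entries play no role. Let $H_*=\sum_kc_kH_k$. Since $|H_k|\le2^kM_k$, inequality (3.2) gives
$$|H_*|\le e^d\beta,\qquad\|H_*\|_{L^2}^2\le(8q)^d\beta^2.$$

For a tuple of patterns $\mathbf z=(z^1,\dots,z^d)$, let $\chi_{\mathbf z}$ be the indicator of the set where $y_l=z^l_{j_l}$ for all $l$. It has norm one. With $\mathbf v=(v,\dots,v)$, we have
$$\langle H_*,\chi_{\mathbf v}\rangle=\sum_{k=1}^{d-1}c_kg_v^{(k)}(0),\qquad\langle\chi_{\mathbf z},\chi_{\mathbf v}\rangle=\prod_{l=1}^d\operatorname{agr}(v,z^l).\tag{3.7}$$

Now start from $H=H_*$. An *update* takes a tuple $\mathbf z$ and a sign $s$ with $s\langle H,\chi_{\mathbf z}\rangle\ge\beta$, and replaces $H$ by $H-s\beta\chi_{\mathbf z}$. Each update lowers $\|H\|_{L^2}^2$ by at least $\beta^2$, so at most $(8q)^d$ updates are possible. We may therefore continue until
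$$|\langle H,\chi_{\mathbf z}\rangle|\le4\beta\qquad\text{for all }\mathbf z.\tag{3.8}$$
At that point $H_*=H+\beta\sum_rs_r\chi_{\mathbf z^r}$, and (3.5) follows from (3.6)–(3.8). ∎

The third lemma finds the updates without visiting all configurations. We charge unit cost for an arithmetic operation, a comparison, a random draw, or an evaluation of the dynamics.

**Lemma 3.4.** *Fix $q$ and $d$, and suppose that $M$ and the weights are given. The data in Lemma 3.3 can be computed deterministically at cost polynomial in $\Delta$. For $\zeta\in(0,1)$, a randomized algorithm computes them at cost $O(\Delta\log^2(2/\zeta))$, with failure probability at most $\zeta$.*

*Proof.* Throughout the updates, $|H|\le\bar H:=(e^d+(8q)^d)\beta$, and one value of $H$ can be computed at constant cost. Put $R=\lceil(4dq\bar H/\beta)^2\rceil$, which is a constant.

For each $l\in[1;d]$, draw an independent sample of $R$ index tuples from $\pi^{\otimes d}$. Attach letters to its indices in all possible ways, of which there are at most $q^{dR}$. For each way, let $\hat\mu(j,y)$ be the average of $H$ over the resulting $R$ points, after their $l$-th entry has been replaced by $(j,y)$. Put into a list $\mathcal L_l$ the pattern whose $j$-th letter maximizes $\hat\mu(j,\cdot)$ for each $j$. These lists have constant length and cost $O(\Delta)$ to build.

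We claim that, with probability at least $1/2$, some candidate $\mathbf z\in\prod_l\mathcal L_l$ maximizes $\langle H,\chi_{\mathbf z}\rangle$ up to an error $\beta$. To see this, start from a true maximizer. For $l=1,\dots,d$ in turn, attach to the $l$-th sample the letters prescribed by the current tuple, and replace $z^l$ by the resulting member of $\mathcal L_l$.

The current tuple depends only on the earlier samples. Conditionally on them, $\hat\mu(j,y)$ has a mean $\mu(j,y)$ and standard deviation at most $\bar H/\sqrt R$. As a function of $z^l$, the objective is $\sum_j\pi_j\mu(j,z^l_j)$. The replacement therefore loses at most
$$2\sum_j\pi_j\max_y|\hat\mu(j,y)-\mu(j,y)|.$$
This nonnegative quantity has mean at most $2q\bar H/\sqrt R\le\beta/(2d)$. Summing over $l$ and applying Markov's inequality proves the claim.

Generate candidates for both $H$ and $-H$, with $O(\log(2/\zeta))$ independent repetitions. Each candidate's value is an expectation over $\pi^{\otimes d}$. By Hoeffding's inequality, $O(\log(2/\zeta))$ fresh draws per candidate estimate all these values within $\beta$, except with probability a prescribed constant fraction of $\zeta$.

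If some estimate has modulus at least $2\beta$, it provides an update. Otherwise all candidate values have modulus less than $3\beta$, and (3.8) holds. We stop after at most $(8q)^d+1$ rounds, so a union bound gives the randomized statement. For the deterministic statement, enumerate all $\Delta^{d^2R}$ samples and compute each candidate's value exactly, as a sum of $\Delta^d$ terms. ∎

We can now state the main result. Let $\hat X_i$ be an $\eta_i/2$-net of $X_i$, let $\hat U_i$ be an $\eta_i$-net of $U_i$, and let $\hat h_i$ be the restriction of $h_i$. Let $q\ge2$ be an integer that bounds, for every $i$, the numbers $|\hat X_i|$, $|\hat U_i|$, $\max_{X_i}\|x\|/\eta_i$ and the dimension of the state. In the bit counts of this section, the graph and these grids are regarded as given.

**Theorem 3.5.** *Let a concrete network $\Sigma$ satisfy Assumption 3.1 and the small-gain condition (2.2), with the gains (3.1) and any $\delta_i$ as in (2.3). Let its subsystems have interaction profile $M$. Choose an integer $m\ge1$ with $e^{-m}M_0\le\min_i\eta_i/28$, and put*
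$$d=D(m,e),\qquad d_i=\min\{\Delta_i,d\}.$$
*Then there are deterministic finite systems $\hat\Sigma_i=(\hat X_i,\hat U_i,\hat W_i,\hat f_i,\hat h_i)$ and counting encoders $\hat Q_i$ whose interconnection $\hat\Sigma$ has the following properties.*

*(i) The function $\tilde V=\max_i\delta_i^{-1}\circ G_i$ is an alternating simulation function from $\hat\Sigma$ to $\Sigma$ and from $\Sigma$ to $\hat\Sigma$. Moreover, $\hat\Sigma$ is a complete $\hat\varepsilon$-abstraction of $\Sigma$, where*
$$\hat\varepsilon=\max_{i,j}\alpha_i^{-1}\circ\delta_i\circ\delta_j^{-1}(\varepsilon_j).$$

*(ii) One has $\log_2|\hat W_i|\le q^{C(d_i+1)}$, and the pair $(\hat Q_i,\hat f_i)$ is specified by at most $(\Delta_i+1)\,q^{C(d_i+1)}$ bits.*

*(iii) Fix $q$ and $d<\infty$, and let $M$ and the weights be given. Then all these pairs can be computed deterministically at cost polynomial in $N$. They can also be computed at cost $O((N+E)\log^2(2N/\zeta))$ with failure probability at most $\zeta$.*

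*Proof.* We first construct $\hat Q_i$ and $\hat f_i$ so that
$$\|\hat f_i(\hat x,\hat u,\hat Q_i(v))-f_i(\hat x,\hat u,v)\|\le\eta_i\tag{3.9}$$
for all $\hat x\in\hat X_i$, $\hat u\in\hat U_i$ and $v\in\prod_jh_{ji}(\hat X_j)$.

Suppose that $\Delta_i\le d$. Use one counter of resolution $1$ for each neighbor and each of its letters, so that $\hat Q_i(v)$ determines $v$. Tabulate a nearest grid point to each $f_i(\hat x,\hat u,v)$, and send unused symbols to a fixed state. There are at most $q\Delta_i$ counters and $q^{\Delta_i+2}$ table entries. This gives (3.9) and (ii).

Suppose that $\Delta_i>d$, and put $\beta=\eta_i/28$. Apply Lemma 3.3 to each of the at most $q^3$ coordinate functions of the maps $f_i(\hat x,\hat u,\cdot)$. Let $\hat Q_i$ consist of the counters of all the resulting patterns, with resolution $L=d(8q)^d$.

In (3.5), replace each agreement by its counter divided by $L$, and round $F(o)$ to a multiple of $\beta$. Each product changes by at most $d/L$, so the total error is at most $7\beta$. We obtain a vector that depends only on $(\hat x,\hat u,\hat Q_i(v))$ and lies within $7\beta$ of $f_i(\hat x,\hat u,v)$. The formula for this vector makes sense on all of $\hat W_i$. Let $\hat f_i$ be a nearest point of $\hat X_i$ to it, with ties broken in a fixed order. The error in (3.9) is then at most $14\beta+\eta_i/2=\eta_i$.

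There are at most $q^3L$ counters, each with $L+1$ values. Each pattern takes $\Delta_i\lceil\log_2q\rceil$ bits. For each coordinate function we also store the signs, the multiplicities (at most $3\Delta_i$ bits in unary), and an integer offset of modulus at most $28q$. This proves (ii). Statement (iii) follows from Lemma 3.4, used with failure probability $\zeta/(Nq^3)$.

It remains to prove (i). Given $\hat u$, take $u=\hat u$. In the other direction, given $u$, take $\hat u\in\hat U_i$ within $\eta_i$ of it. In either case, Assumption 3.1 and (3.9) give
$$G_i(x^+,\hat x^+)\le(\mathrm{id}-\kappa_i)(G_i(x,\hat x))+\gamma_{i,\rm int}(\|w-v\|)+\gamma_{i,\rm ext}(\eta_i)+\hat\gamma_i(\eta_i).$$
For $s,r,r'\ge0$ we have
$$(\mathrm{id}-\kappa_i)(s)+r\le\sigma_i(\max\{s,\tau_i(r)\})\le\max\{\sigma_i(s),\tau_i(r)\},$$
$$r+r'\le\max\{(\mathrm{id}+\lambda_i)(r),(\mathrm{id}+\lambda_i^{-1})(r')\}.$$
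The second inequality follows by comparing $r'$ with $\lambda_i(r)$. Hence (2.1) holds in both directions, with (3.1) and $\rho_{i,\rm ext}=0$. Proposition 2.3 gives the first assertion.

The relation $\{\tilde V\le\tilde\varepsilon\}$ is therefore preserved by matched transitions, and related outputs differ by at most $\hat\varepsilon$. Every abstract state is related to itself. Every concrete state is related to a nearest grid state, because then $G_i(x_i,\hat x_i)\le\hat\gamma_i(\eta_i)\le\varepsilon_i$. This completes the proof. ∎

**Remark 3.6.** Consider a family of networks with a common profile satisfying (DC). Suppose that the sets $X_i,U_i$ and the comparison functions, including $\delta_i$, come from a fixed finite list. For a prescribed precision, the numbers $\eta_i$, $q$ and $d$ can then be chosen independently of the network. Thus the entire transition table of each $\hat\Sigma_i$ has bounded size, and the encoders take a bounded number of bits per edge.

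### 3.1. Couplings without Weights

The product form of (1.1) is what makes counting encoders possible. A short description exists under the weaker condition
$$k!\sum_{|S|=k}|\partial_SF(w,w')|\le M_k\qquad\text{for all }w,w'\text{ and }k\ge1.\tag{3.10}$$

**Proposition 3.7.** *In Theorem 3.5, replace (1.1) by (3.10). Then (i) holds for deterministic local models with identity encoders, whose transition maps are specified by $(\Delta_i+1)\log_2(\Delta_i+2)\,q^{C(d_i+1)}$ bits.*

*Proof.* Only the case $\Delta=\Delta_i>d$ needs an argument. In the proof of Lemma 3.3, $g_v^{(k)}$ is the restriction to the diagonal of a multiaffine function. At a vertex of the cube, this function equals $k!\sum_{|S|=k}\pm\partial_SF(w,w')$, where $w,w'$ correspond to that vertex and the opposite one. Thus $|g_v^{(k)}|\le M_k$, and (3.6) remains valid.

Write the sum in (3.6) as $\sum_{1\le|S|<d}b_S(v)$, where $b_S(v)=c_{|S|}|S|!\,\partial_SF(o,v)$. By (3.2) and (3.10), $\sum_S|b_S(v)|\le e^d\beta$. Each $b_S$ depends only on the letters in $S$. Averaging over $v$ therefore gives
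$$\Lambda:=\sum_S\max|b_S|\le(eq)^d\beta.$$

If $\Lambda=0$, the constant $F(o)$ suffices. Otherwise draw $K=\lceil2(eq)^{2d}\ln(4q^\Delta)\rceil$ sets independently, with probabilities $\max|b_S|/\Lambda$, and average the functions $\Lambda b_S/\max|b_S|$. By Hoeffding's inequality and a union bound, this average is within $\beta$ of $\sum_Sb_S$ at every configuration with probability at least $1/2$.

Fix such a sample. Each term is described by fewer than $d$ indices and at most $q^d$ values in $[-\Lambda,\Lambda]$. Round these values and $F(o)$ to multiples of $\beta$. This gives total error at most $4\beta$ and the stated number of bits. Now (3.9) and (i) follow as before. ∎

## 4. Optimality of the Construction

Fix a graph with $N$ vertices, all of in-degree $\Delta\ge2$. Let $\mathcal C(M)$ be the class of deterministic networks on this graph with interaction profile $M$, with $X_i=U_i=[-1,1]$, with every output block equal to the state, and with
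$$|f_i(x,u,w)-f_i(x',u',w')|\le\tfrac14\big(|x-x'|+|u-u'|+\|w-w'\|\big).\tag{4.1}$$
These networks satisfy Assumption 3.1 with $G_i=|x-x'|$ and $\kappa_i(s)=3s/4$. Taking $\psi_i(s)=5s/6$ and $\lambda_i=\mathrm{id}$ gives
$$\gamma_{ij}(s)=\tfrac45s,\qquad\delta_i=\mathrm{id},\qquad\hat\varepsilon=4\max_i\eta_i.\tag{4.2}$$

Let $B(\varepsilon)$ be the least integer $b$ such that some list of at most $2^b$ finite systems contains a complete $\varepsilon$-abstraction of every member of $\mathcal C(M)$. The listed systems may be monolithic and nondeterministic, with any number of states. Thus $B(\varepsilon)$ is the worst-case number of bits needed by the best abstraction method with the best encoding.

**Theorem 4.1.** *Let $M$ be a profile with $a_k\le1/k$ for all large $k$. There is $\varepsilon_0>0$, depending only on $M$, such that for all $\varepsilon\le\varepsilon_0$ and all graphs as above,*
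$$\frac1{16}\,\varepsilon^{-\min\{\Delta,d^-\}/15}\ \le\ \frac{B(\varepsilon)}{N\Delta}\ \le\ \varepsilon^{-C\min\{\Delta,d^+\}},$$
*where*
$$d^-=D\big(\lfloor\tfrac17\ln\tfrac1\varepsilon\rfloor,\tfrac1{64}\big),\qquad d^+=D\big(\lceil2\ln\tfrac1\varepsilon\rceil,e\big).$$
*The upper bound holds for every profile.*

*Proof.* For the upper bound, apply Theorem 3.5 and (4.2) with $\eta_i=\varepsilon/4$, $q=\lceil8/\varepsilon\rceil$ and $m=\lceil2\ln(1/\varepsilon)\rceil$.

For the lower bound, we construct many networks, no two of which share an abstraction. Replace $a_k$ by $\min\{a_k,1/k\}$, which changes finitely many terms, and decrease $M_0$ so that no $M_k$ increases. This shrinks the class and leaves $d^-$ unchanged for small $\varepsilon$. We may thus assume $a_k\le1/k$ for all $k$. Put
$$m=\lfloor\tfrac17\ln\tfrac1\varepsilon\rfloor,\qquad q=\lceil\varepsilon^{-1/2}\rceil,\qquad r=\min\{\lfloor\Delta/2\rfloor,d^--1\},\qquad n=\Delta-r.$$
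For small $\varepsilon$ we have $m\ge1$, $r\ge\min\{\Delta,d^-\}/3$ and $n\ge\Delta/2$.

*Step 1: a cutoff function.* For $l\in[1;r]$, let $b_l=1/(8m)$ if $l\le m$, and $b_l=8a_l$ otherwise. Since $r<d^-$, we have $\sum_lb_l\le1/4$. Let $\xi_l$ be independent and uniform on $[0,b_l]$, and put
$$\phi(t)=\mathbb P(3/4+\xi_1+\dots+\xi_r\le t).$$
Then $\phi(t)=0$ for $t\le3/4$, and $\phi(1)=1$.

The function $\phi$ is the convolution of a unit step with the densities of the $\xi_l$. Translating the $l$-th density by $1/r$ changes it by at most $2/(rb_l)$ in $L^1$. Placing one difference on each of the first $k\le r$ densities shows that a $k$-th difference of $\phi$ with step $1/r$ has modulus at most $\prod_{l\le k}2/(rb_l)$.

*Step 2: disjointly supported functions of $r$ neighbors.* Let $A$ consist of $q$ equally spaced points of $[-1,1]$, including the endpoints. At most $2^rq^{r/2}$ words of $A^r$ agree with a given word in more than $r/2$ places. Greedy selection gives a set $Z\subseteq A^r$ whose words agree pairwise in at most $r/2$ places, with
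$$|Z|\ge(\sqrt q/2)^r\ge\varepsilon^{-r/5}$$
for small $\varepsilon$. For $z\in Z$ and $v\in A^r$, put $\Psi_z(v)=\phi(|\{j:v_j=z_j\}|/r)$.

No word agrees with two members of $Z$ in more than $3r/4$ places each. Hence at most one $\Psi_z$ is nonzero at any word, and at most $2^{|S|}$ of them have a nonzero mixed difference $\partial_S\Psi_z(v,v')$. Each such difference is, up to sign, a difference of $\phi$ of order $|S|$ with step $1/r$. Consequently, for every $S$, including the empty set,
$$\sum_{z\in Z}|\partial_S\Psi_z(v,v')|\le\prod_{l\le|S|}\frac4{rb_l}.\tag{4.3}$$

Extend $\Psi_z$ to $[-1,1]^r$ by multiaffine interpolation on the grid cells. This is the expectation under independent random rounding of the coordinates, so (4.3) persists. The case $|S|=1$ bounds $\sum_z|\partial\Psi_z/\partial v_j|$ by $2q/(rb_1)$ on each cell. Therefore
$$\sum_z|\Psi_z(v)-\Psi_z(v')|\le16mq\,\|v-v'\|.\tag{4.4}$$

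*Step 3: the networks.* By Hoeffding's inequality and greedy selection, there is a set $\mathcal S\subseteq\{-1,1\}^n$ with $|\mathcal S|\ge e^{n/8}$ whose distinct words have inner product at most $n/2$. Split the internal input as $w=(v,y)\in[-1,1]^r\times[-1,1]^n$. For a map $s:Z\to\mathcal S$, put
$$F_s(v,y)=6\varepsilon\sum_{z\in Z}\Psi_z(v)\,\frac{\langle s(z),y\rangle}n.$$
By (4.3) and (4.4), $|F_s|\le6\varepsilon$, and $F_s$ has Lipschitz constant at most $6\varepsilon(1+16mq)$. Both bounds are at most $1/4$ for small $\varepsilon$.

Give the coordinates of $v$ weight $1/(2r)$ and those of $y$ weight $1/(2n)$. A mixed difference involving two coordinates of $y$ vanishes. If $S$ contains $k$ coordinates of $v$ and at most one of $y$, then (4.3) gives
$$\frac{|\partial_SF_s|}{\prod_{j\in S}p_j}\le24\varepsilon\prod_{l\le k}\frac8{b_l}=24\varepsilon\frac{M_k}{M_0}\prod_{l\le\min\{k,m\}}64ma_l\le24\varepsilon\,e^{6m}\frac{M_k}{M_0}.$$
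The last step uses $a_l\le1/l$ and $(64m)^j/j!\le64^me^m\le e^{6m}$ for $j\le m$. We have $M_k\le M_{|S|}$, and $24\varepsilon e^{6m}\le24\varepsilon^{1/7}\le M_0$ for small $\varepsilon$. Thus $F_s$ has profile $M$.

Choose a map $s_i$ at each vertex and set $f_i(x,u,w)=F_{s_i}(w)+u/4$. This yields $|\mathcal S|^{N|Z|}$ networks in $\mathcal C(M)$.

*Step 4: separation.* Let $\Sigma$ and $\Sigma'$ be two of these networks, with $s_i(z)\ne s_i'(z)$ for some $i$ and $z$. Take a state $x$ in which the neighbors of $i$ have the configuration $w=(z,s_i(z))$. Then
$$F_{s_i}(w)-F_{s'_i}(w)\ge6\varepsilon-3\varepsilon=3\varepsilon.$$

Suppose that $\Sigma\preceq_\varepsilon\hat\Sigma\preceq_\varepsilon\Sigma'$. Apply Definition 1.3 twice, starting from $x$ and the input $u=(1,\dots,1)$. We obtain a state $x'$ with $\|x-x'\|\le2\varepsilon$, and an input $u'$ for which the two concrete successors are within $2\varepsilon$ of each other.

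Let $w'$ be the configuration of the neighbors of $i$ in $x'$. Since $u_i'\le1$, we get $F_{s_i}(w)-F_{s_i'}(w')\le2\varepsilon$. The Lipschitz bound then gives $F_{s_i}(w)-F_{s_i'}(w)\le5\varepsilon/2$, a contradiction. Hence
$$B(\varepsilon)\ge N|Z|\log_2|\mathcal S|\ge\frac{N\Delta}{16}\,\varepsilon^{-r/5},$$
which proves the lower bound. ∎

The two bounds differ in their constants, including those inside $D$. The threshold they determine is nevertheless exact.

**Corollary 4.2.** *Let $M$ be any profile, and consider the classes $\mathcal C(M)$ on complete graphs with $N\ge3$ vertices. The following statements are equivalent.*

*(a) Condition (DC) holds.*

*(b) For every $\varepsilon>0$, each network has a complete $\varepsilon$-abstraction composed through counting encoders, with $|\hat X_i|$, $|\hat U_i|$ and $|\hat W_i|$ bounded in terms of $M$ and $\varepsilon$ alone.*

*(c) For every $\varepsilon>0$, $B(\varepsilon)=O(N^2)$.*

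*(d) For every $\varepsilon>0$, $B(\varepsilon)\le e^{o(N)}$.*

*Proof.* Theorem 3.5 and (4.2) show that (a) implies (b).

Assume (b). The local tables and the number and resolutions of the counters are bounded. A counter is determined by its resolution, its multiplicities and, for each neighbor, the set of states matching its pattern. This takes $O(N)$ bits. The external outputs lie in $[-1-\varepsilon,1+\varepsilon]$, and rounding them to multiples of $\varepsilon$ leaves a complete $2\varepsilon$-abstraction. Thus $B(2\varepsilon)=O(N^2)$, which gives (c). Clearly (c) implies (d).

If (a) fails, then $ka_k\to0$, because $(a_k)$ is nonincreasing and summable. Also $d^-=\infty$ for small $\varepsilon$. Theorem 4.1 then gives $B(\varepsilon)\ge\frac1{16}\varepsilon^{-(N-1)/15}$, so (d) fails. ∎

## 5. Case Study

### 5.1. Fully Connected Network with a Shared Medium

Let $N\ge3$ units interact through the steady state of a medium whose conductances depend on their states:
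$$x_i^+=\frac14\Big(x_i+u_i+b_i^\top\Big(I+\frac1{N-1}\sum_{j\ne i}K_{ij}(x_j)\Big)^{-1}b_i\Big),\qquad x_i,u_i\in[-1,1].$$
Here $\|b_i\|_2\le1$. The symmetric matrices satisfy $0\preceq K_{ij}(s)\preceq I$ and are $1$-Lipschitz in $s$ in the spectral norm. They need not commute or be differentiable, and their dimension is arbitrary. Treating the matrix sum as an intermediate variable therefore gives no uniform bound on the size of a local model.

The inverse has spectral norm at most one, so the resolvent identity gives (4.1). To bound a mixed difference over $S$, interpolate linearly between $K_{ij}(w_j)$ and $K_{ij}(w_j')$ for each $j\in S$. The difference is the integral of the corresponding mixed derivative over a unit cube. With $k=|S|$, the derivative of the inverse is a sum of $k!$ products. Each product contains inverses of norm at most one and $k$ increments of norm at most $1/(N-1)$.

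The network thus has profile $M_k=k!$ with uniform weights. Since $\sum_{k=m+1}^d1/k\ge\ln\frac{d+1}{m+1}$, we have $D(m,e)\le16(m+1)$. For small $\varepsilon$, Theorem 3.5 gives a complete $\varepsilon$-abstraction described by
$$N^2\exp\big(O(\ln^2(1/\varepsilon))\big)$$
bits. The size of its local models is bounded independently of $N$ and of the dimension of the medium. The construction of [SZ19] uses $\varepsilon^{-\Theta(N)}$ table entries per subsystem.

For the whole class with profile $k!$, this rate is optimal. Indeed, $d^->\frac17\ln(1/\varepsilon)$, so Theorem 4.1 gives $B(\varepsilon)=N\Delta\exp(\Theta(\ln^2(1/\varepsilon)))$ whenever $\Delta\ge\ln(1/\varepsilon)$.

### 5.2. Fully Connected Networks with Faster Growing Profiles

Factorial growth is not the limit of the construction. For $a_k=1/(k\ln(k+2))$, the ratio $M_k/k!$ grows faster than every exponential. Comparison with an integral still gives $D(m,e)\le(m+1)^{C}$. Hence $\exp((\ln(1/\varepsilon))^{O(1)})$ bits per edge suffice for $\mathcal C(M)$, whatever the value of $N$.

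For $M_k=(k!)^{1+\theta}$ with $\theta>0$, the series in (DC) converges. For small $\varepsilon$, Theorem 4.1 then gives $B(\varepsilon)=\varepsilon^{-\Theta(N)}$. On this class the tables of [SZ19] are optimal up to the constant in the exponent.

## 6. Conclusion

Under the incremental stability and small-gain hypotheses of [SZ19], we constructed complete abstractions with the same error bound, in which the exponential dependence on the number of neighbors stops at an effective degree. Under (DC), this degree is finite at every precision, and a bounded number of weighted counts can replace the joint configuration of the neighbors. For scalar contracting networks, a lower bound valid for all finite abstractions shows that (DC) is exactly the condition that separates a bounded cost per edge from an exponential one.
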